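# Conditional Lower Bounds for Packing While Traveling

Claude

*Autonomous unpublished manuscript*

## Abstract

Packing while traveling (PWT) is the part of the traveling thief problem that remains once the route is fixed. Neumann, Polyakovskiy, Skutella, Stougie and Wu solve it by dynamic programming with $O(mW)$ arithmetic operations for $m$ items and capacity $W$. With $k$ distinct weights, their program needs $O(m^{k+1})$ operations. We show that the load of the vehicle can serve, almost without loss, as the memory of the standard dynamic program for satisfiability on a path decomposition. It follows that PWT is W[$t$]-hard for every $t$ when parameterised by $k$. PWT is also NP-hard when all weights are powers of two. The knapsack problem is tractable in both settings.

Under the primal pathwidth strong exponential time hypothesis, and with the speeds part of the input, the factor $W$ cannot be replaced by $W^{1-\theta}$ for any $\theta>0$. Under the same hypothesis, the exponent of $m$ cannot be lowered below $k-3$ for any $k\ge5$, and the exponent of $1/\epsilon$ in a fully polynomial time approximation scheme cannot be lowered below $1/2$.

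## 1 Introduction

Many planning tasks couple several classical optimisation problems, and it is natural to ask how much of their difficulty comes from the coupling. The traveling thief problem [4] was designed as a test case. It joins the traveling salesperson problem and the knapsack problem by letting the collected items slow the vehicle down. Approximation algorithms for a bi-objective version of the full problem have appeared only recently [7].

Fixing the route gives the packing while traveling problem (PWT), which is NP-hard even if all items fit into the vehicle [15]. Neumann et al. [14] showed that the two standard knapsack algorithms extend to it. They gave an exact dynamic program with $O(mW)$ table entries. They also gave a fully polynomial time approximation scheme (FPTAS), running in time $O(m^3/\epsilon)$, for the gain over traveling empty.

For the knapsack problem, dynamic programming is far from optimal when the weights are simple. The problem is fixed-parameter tractable in the number $k$ of distinct weights [6], and it is solvable in polynomial time when the weights are powers of two [9]. To our knowledge, neither case has been settled for PWT. The closest result is due to Heeger and Hermelin [10]. They proved that minimising the weighted number of tardy jobs is W[1]-hard in the number of distinct processing times. Their reduction uses many hard deadlines, whereas PWT offers one capacity and one smooth convex cost function.

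The known evidence that the factor $W$ is needed comes from the subset sum lower bound of Abboud et al. [1], which carries over to PWT. It assumes the strong exponential time hypothesis (SETH) for formulas of bounded clause width. That assumption is contradicted by the satisfiability algorithms reported in late 2026. The hypothesis for unbounded clause width and the conjecture FPT $\neq$ W[1] are not known to be affected [11]. Our running time bounds use the primal pathwidth SETH of Lampis [12], in a form implied by the hypothesis for unbounded width.

We give an unconditional reduction from satisfiability to PWT. Suppose that the formula has a path decomposition with at most $s$ variables per bag, so that the usual dynamic program has $2^s$ states. For any $k\ge4$, we build an equivalent PWT instance with at most $k$ distinct weights, all powers of two. Up to factors that are polynomial in the formula and subexponential in $s$, it has capacity $2^s$ and $2^{s/(k-3)}$ items. All items fit into the vehicle together, so the hardness comes from the travel cost alone.

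The reduction shows that PWT is W[$t$]-hard in $k$ for every $t$. Under the pathwidth hypothesis, the dynamic program of [14] has the optimal exponent of $W$ when the speeds are part of the input. Its exponent of $m$ for fixed $k$ is then optimal up to an additive constant, and every FPTAS needs an exponent of at least $1/2$ in $1/\epsilon$. One step of the reduction also gives NP-hardness for weights that are powers of two.

The main obstacle is to read the information stored in the load. A convex cost responds to the leading digits of the load, which mask the lower ones. We overcome this with a recursive graph in the style of the lower bounds for parametric shortest paths [5, 13, 8]. Those constructions produce many breakpoints. We need in addition that the optimal cost is exactly zero on a nearly dense set of integers, so that reading does not favour one memory content over another.

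Section 2 fixes the notation. Section 3 expresses satisfiability as a shortest path problem with one counter, and Section 4 simulates that problem by PWT. The lower bounds are derived in Section 5, and Section 6 lists the gaps that remain.

## 2 Problem Statement

A vehicle visits the cities $1,\dots,n+1$ in this order. The distance from city $i$ to city $i+1$ is a rational number $d_i>0$. The first $n$ cities hold $m\ge n$ items in total, and item $e$ has a positive integer profit $p_e$ and a positive integer weight $w_e$.

For a packing $x\in\{0,1\}^m$, let $W_i(x)$ be the weight packed in the cities $1,\dots,i$, with $W_0(x)=0$. The packing is feasible if $W_n(x)\le W$. Given speeds $0<v_{\min}<v_{\max}$ and a renting rate $R>0$, its benefit is

$$B(x)=\sum_e p_ex_e-R\sum_{i=1}^n\frac{d_i}{v_{\max}-\nu W_i(x)},\qquad \nu=\frac{v_{\max}-v_{\min}}{W}.$$

The *gain* is $B'(x)=B(x)-B(\emptyset)$, and $OPT$ is the largest gain of a feasible packing. The decision version asks whether $OPT$ reaches a given number. We write $L$ for the largest bit length of a number in the instance.

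The dynamic program of [14] needs one entry for each item and each attainable load. With $k$ distinct weights there are at most $(m+1)^k$ such loads. It therefore uses $O(m\cdot\min\{W,(m+1)^k\})$ arithmetic operations.

A *path decomposition* of a CNF formula $\varphi$ is a sequence of sets of its variables, called bags. Each variable lies in a non-empty interval of bags, and the variables of each clause lie together in some bag. We write $|\varphi|$ for the length of the formula together with its decomposition.

**Hypothesis 1** (primal pathwidth SETH [12]). *There is no $\theta>0$ such that satisfiability can be decided in time $(2-\theta)^s|\varphi|^{O(1)}$ for CNF formulas given with a path decomposition whose bags have size at most $s$.*

Lampis states the hypothesis for 3-CNF formulas, which implies the version above. All variables can be placed in a single bag. Hence Hypothesis 1 also holds unless CNF satisfiability with $s$ variables and unbounded clause width can be decided in time $(2-\theta)^s|\varphi|^{O(1)}$ for some $\theta>0$.

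## 3 Dynamic Programming with One Counter

A *counter graph* has node levels $0,\dots,\ell$ and $N\ge2$ arcs. The nodes of each level are numbered by integers in $[0,N]$. *Layer* $l$ is the non-empty set of arcs from level $l-1$ to level $l$, and parallel arcs are allowed. An arc $e$ in layer $l$ has an integer *shift* $\delta_e$ and a cost

$$\alpha_e+\beta_ey+\gamma_ly^2$$

with integer coefficients. The coefficient $\gamma_l$ is the same throughout the layer.

A *run* is a path from node $0$ of level $0$ to node $0$ of level $\ell$. It carries a counter $y$, initially $0$. On each arc it pays the cost at the current value of $y$ and then adds the shift to $y$. The graph has *scale* $U\in\mathbb N$ if $|\delta_e|,|\beta_e|\le U$, $|\alpha_e|\le U^2$ and $|\gamma_l|\le N$ for all $e$ and $l$.

### 3.1 Reading the counter

We construct a graph with zero shifts whose paths of cost zero spell out the digits of $y$. Fix $r\ge1$ and put

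$$q=r2^r,\qquad Q=30q.$$

For $0\le a\le r$ and an integer $\lambda$ with $|\lambda|q\le Q^a/10$, we define a graph $\mathcal G_a(\lambda)$ with nodes $0,\dots,q$ in every level. For the moment, its costs may be fractional.

The graph $\mathcal G_r(\lambda)$ has one layer, which consists of the arcs $i\to i$ with cost $(y-\lambda i)^2$.

For $a<r$, let $\mu=Q^a$. Then $\mathcal G_a(\lambda)$ is the concatenation of five parts:

1. a copy of $\mathcal G_{a+1}(2\lambda-2\mu)$ with all costs multiplied by $\frac14$;
2. a layer with all arcs $i\to j$, of cost $-\frac12(\mu j+(\mu-\lambda)i)^2$;
3. a copy of $\mathcal G_{a+1}(2\mu)$ with all costs multiplied by $\frac12$;
4. a layer with all arcs $j\to i'$, of cost $-\frac12(\mu j+(\mu-\lambda)i')^2$;
5. a copy of $\mathcal G_{a+1}(2\lambda-2\mu)$ with all costs multiplied by $\frac14$.

We have $|\lambda|\le\mu/10$, so both new parameters have absolute value at most $3\mu$. They are admissible because $3\mu q=Q^{a+1}/10$.

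We say that the arcs in parts 2 and 4 *claim* the digits $j-i$ and $j-i'$, respectively, for position $a$. Arcs inside the copies keep their claims. A path through all layers is *consistent* if, for each position $c$, all its claims for position $c$ equal the same number $\xi_c$.

Claimed digits lie in $[-q,q]$. Since $2q<Q$, an integer has at most one representation $\sum_c\xi_cQ^c$ with such digits.

**Lemma 1.** *For every $y$, a consistent path in $\mathcal G_a(\lambda)$ that starts in node $i$ also ends in node $i$ and has cost*

$$\Big(y-\lambda i-\sum_{c=a}^{r-1}\xi_cQ^c\Big)^2 .$$

*Every inconsistent path has cost at least $Q^{2a}/5$.*

*Proof.* We use downward induction on $a$. The case $a=r$ holds by definition.

For $a<r$, a path consists of three subpaths and two connecting arcs. The subpaths have non-negative cost by induction. The two arcs together cost at least $-9\mu^2q^2$.

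If some subpath is inconsistent, the total cost is at least

$$\tfrac14\cdot\tfrac15Q^2\mu^2-9\mu^2q^2=36\mu^2q^2 .$$

Now let all three subpaths be consistent, starting and ending in the nodes $i$, $j$ and $i'$, respectively. Before scaling, each has cost $(y-A)^2$. Its centre $A$ is within $3\mu q$ of the number $X=\sum_{c>a}\xi_cQ^c$ formed from its claims.

If two subpaths make different claims, their numbers $X$ are distinct multiples of $Q\mu=30\mu q$. Their centres $A,A'$ then differ by at least $24\mu q$. We use

$$(y-A)^2+(y-A')^2\ge\tfrac12(A-A')^2. \tag{1}$$

It shows that the total cost is at least $(72-9)\mu^2q^2$.

In the remaining case, the three subpaths make the same claims and share the number $X$. Apply the identity

$$\tfrac14(u-2f)^2+\tfrac14(u-2g)^2-\tfrac12(f-g)^2=\tfrac12(u-f-g)^2$$

with $u=y-X$ and $f=\mu j$, once for $g=(\lambda-\mu)i$ and once for $g=(\lambda-\mu)i'$. The two left-hand sides add up to the cost of the path. This cost is therefore

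$$\tfrac12\big(y-X-\mu(j-i)-\lambda i\big)^2+\tfrac12\big(y-X-\mu(j-i')-\lambda i'\big)^2 .$$

If $i=i'$, the path is consistent with $\xi_a=j-i$ and has the stated cost. Otherwise it is inconsistent, and the two centres differ by $|(\mu-\lambda)(i-i')|\ge0.9\mu$. By (1), its cost is at least $0.81\mu^2/4\ge\mu^2/5$. ∎

The *reader* is $\mathcal G_0(0)$ with all costs multiplied by $4^r$, which makes their coefficients integers. It has $2\cdot3^r-1$ layers and $2^{O(r)}$ arcs. By Lemma 1, no path through it has negative cost, whatever the value of $y$.

Suppose that $y=\sum_{c<r}\eta_cQ^c$ with integers $0\le\eta_c<2^r$. Then a path has cost zero exactly if all its claims agree with the digits $\eta_c$. Such a path from node $0$ to node $0$ exists, because each node it has to visit is the sum of a subset of the digits and hence lies in $[0,q]$.

### 3.2 Encoding a formula

**Lemma 2.** *Let $\varphi$ be given with a path decomposition whose bags have size at most $s$, where $s\ge2$. In time $|\varphi|^{O(1)}2^{O(\sqrt s)}$ one can construct a counter graph with $N\le|\varphi|\,2^{O(\sqrt s)}$ arcs and scale $U\le2^{s+O(\sqrt s\log s)}$. Every run has non-negative cost, and a run of cost zero exists if and only if $\varphi$ is satisfiable.*

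*Proof.* We may assume that $\varphi$ has a variable. Let $r=\lceil\sqrt s\rceil$. The $r$ digits of $r$ bits each provide $r^2\ge s$ memory cells. Bit $b$ of digit $c$ has *place value* $2^bQ^c$. Going through the bags in order, assign a cell to each variable so that variables in a common bag have different cells.

For each bag in turn, we perform three kinds of operations. We introduce the variables for which it is the first bag, test the clauses for which it is the first bag containing all their variables, and forget the variables for which it is the last bag. Each operation is a piece of graph from node $0$ to node $0$, and the pieces are concatenated.

For a set $S$ of literals over the current bag, the *$S$-reader* is the reader with a flag $f\in\{0,1\}$ added to its nodes. It starts in $(0,0)$, which receives the number $0$. An arc raises the flag if it claims a digit in $[0,2^r)$ whose bits satisfy a literal of $S$ stored at that position. All other arcs leave the flag unchanged.

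The operations are as follows. Here $\omega$ is the place value of the variable concerned, and all arcs outside readers have cost zero.

- *Introduce a variable.* Use two parallel arcs with shifts $0$ and $\omega$.
- *Test a clause $S$.* Use the $S$-reader, followed by a single arc from $(0,1)$ to node $0$ with shift $0$.
- *Forget a variable.* Use the $S$-reader for its positive literal, followed by arcs from $(0,f)$ to node $0$ with shift $-f\omega$, for $f=0,1$.

The cost of a run is a sum of costs of reader paths, so it is non-negative.

In a run of cost zero, every reader path has cost zero. By induction over the operations, the cells hold the values chosen for the variables that have been introduced and not yet forgotten, and all other cells are zero. Indeed, as long as this holds, every claim is correct and so is every flag. The chosen values thus satisfy all clauses. Conversely, a satisfying assignment together with correct claims gives a run of cost zero.

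There are $O(|\varphi|)$ operations, each with $2^{O(r)}$ arcs. Since $N\ge(q+1)^2\ge4^r$, the node numbers and the coefficients $\gamma_l$ are at most $N$. All other coefficients and all shifts respect the scale $U=4^rQ^r=2^{r^2+O(r\log r)}$. ∎

## 4 Simulation by Packing While Traveling

We remove the graph first and then translate the result into items and distances. In this section, $X\lesssim Y$ means that $|X|\le N^cY$ for an absolute constant $c$.

The intermediate objects are half-products [2], with coefficients of either sign. Let $\zeta_1,\dots,\zeta_N$ be positive integers, called *steps*. For $\sigma\in\{0,1\}^N$, put $z_j=\sum_{i\le j}\zeta_i\sigma_i$. A *half-product* is a function

$$F(\sigma)=a_0+\sum_{j=1}^N\sigma_j(a_j+b_jz_{j-1})$$

with integer coefficients. It has *scale* $V$ if $\sum_j\zeta_j\le V$, $\sum_j|b_j|\le V$ and $\sum_{j\ge0}|a_j|\le V^2$. Squares of prefix sums are half-products, by the telescoping identity

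$$z_j^2=\sum_{i\le j}\sigma_i\zeta_i(2z_{i-1}+\zeta_i). \tag{2}$$

### 4.1 From counter graphs to half-products

**Lemma 3.** *Consider a counter graph with $N$ arcs and scale $U$ in which every run has non-negative cost. In polynomial time one can construct a half-product $F\ge0$ with $N$ variables and scale $\lesssim U$ that has a zero if and only if some run has cost zero. There is a power of two $G$ such that every step has the form $\kappa G+\delta$, with integers $1\le\kappa\lesssim1$ and $0\le\delta\le2U$.*

*Proof.* Add $U$ to every shift, and substitute $y-(l-1)U$ for $y$ in the costs of layer $l$. This preserves the cost of every run and gives $0\le\delta_e\le2U$.

Let a run use the arcs $e_1,\dots,e_\ell$ and take the counter values $y_0=0,y_1,\dots,y_\ell$. Then $y_l^2=\sum_{i\le l}\delta_{e_i}(2y_{i-1}+\delta_{e_i})$. Since $\gamma_l$ depends only on the layer, we can compute integers $\alpha'_e\lesssim U^2$ and $\beta'_e\lesssim U$ such that every run has cost

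$$\sum_{l=0}^{\ell}y_l^2+\sum_{l=1}^{\ell}\big(\alpha'_{e_l}+\beta'_{e_l}y_{l-1}\big). \tag{3}$$

Number the arcs $1,\dots,N$ layer by layer. Let arc $e$ lead from node $t_e$ to node $t'_e$ in layer $l(e)$. For integers $K>N$ and $G$ to be chosen, give it a variable $\sigma_e$ and the step

$$\zeta_e=G(K+t'_e-t_e)+\delta_e .$$

Let $z^{(l)}$ be the prefix sum at the end of layer $l$, with $z^{(0)}=0$. Put

$$\hat y_e=z_{e-1}-G\big(K(l(e)-1)+t_e\big)$$

and define

$$F(\sigma)=\sum_{l=0}^{\ell}\big(z^{(l)}-GKl\big)^2-\sum_e\sigma_eGt_e\big(2\hat y_e+Gt_e\big)+\sum_e\sigma_e\big(\alpha'_e+\beta'_e\hat y_e\big).$$

By (2), this is a half-product.

Suppose that $\sigma$ is the incidence vector of a run. Then

$$\hat y_{e_l}=y_{l-1},\qquad z^{(l-1)}-GK(l-1)=Gt_{e_l}+y_{l-1},\qquad z^{(\ell)}-GK\ell=y_\ell .$$

Hence $F(\sigma)$ equals (3), the cost of the run. It remains to make $F$ positive on all other vectors.

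For fixed $\sigma$, expand $F=G^2P+GF_1+F_0$ as a polynomial in $G$. The coefficient $P$ does not involve the shifts or the costs. It is a quadratic polynomial in $K$ with leading coefficient $\sum_l(n_l-l)^2$, where $n_l$ counts the selected arcs in the first $l$ layers. Its other coefficients are $\lesssim1$. We can therefore fix $K\lesssim1$ so that $P\ge1$ unless exactly one arc $e_l$ is selected in each layer $l$.

If exactly one arc is selected in each layer, put $u_l=\sum_{i\le l}(t'_{e_i}-t_{e_i})$. Then

$$P=\sum_{l=1}^{\ell}(u_{l-1}-t_{e_l})^2+u_\ell^2 .$$

This vanishes only if the first arc starts in node $0$, consecutive arcs meet, and the last arc ends in node $0$. Thus $P\ge1$ whenever $\sigma$ is not a run.

With $K$ fixed, we have $F_1\lesssim U$ and $F_0\lesssim U^2$ for all $\sigma$. A sufficiently large power of two $G\lesssim U$ now gives $F\ge1$ whenever $P\ge1$. The bound on the scale follows by expanding $F$ with (2). ∎

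### 4.2 From half-products to packings

To use few distinct weights, we split each step into many light items, which must then be packed all together or not at all. Three heavy items enforce this. They have two admissible patterns. In one, the load is high before the light items and low after them, and in the other it is the reverse. The first pattern makes each light item profitable and the second makes each unprofitable.

As in the subset sum reductions of [15, 14], the profits cancel the linear part of the travel cost, and its curvature penalises deviations from a target load.

**Lemma 4.** *Let $F\ge0$ be a half-product with $N\ge2$ variables and scale $V$. Let each step be given as a sum of positive integers, its parts. One can construct a PWT instance and an integer $C$ with $1\le C\lesssim V^2$ such that:*

1. *There is one item for each part, with that part as its weight. There are $3N$ further items of weight $H$ or $2H$, where $H$ is a power of two.*
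2. *The capacity $W\lesssim V$ equals the total weight, and $L=O(\log(NV))$.*
3. *$OPT\ge C-\frac12$ if $F$ has a zero, and $OPT\le C-1$ otherwise.*

*The construction takes time $m\cdot(\log(NV))^{O(1)}$.*

*Proof.* By (2), there are integers $\tilde a_j\lesssim V^2$ and $\tilde b_j$ with $\sum_j|\tilde b_j|\le7NV$ such that

$$F(\sigma)=a_0+\sum_{j=1}^N\Big(z_{j-1}^2+2z_j^2+\sigma_j(\tilde a_j+\tilde b_jz_{j-1})\Big). \tag{4}$$

*The items.* We use $n=3N$ and place the items for index $j$ as follows.

- City $3j-2$ holds one item of weight $H$, with decision variable $\sigma_j$.
- City $3j-1$ holds one item of weight $2H$, with variable $\sigma'_j$, and the parts of $\zeta_j$ as *light* items.
- City $3j$ holds one item of weight $H$, with variable $\sigma''_j$.

With $o_j=2H(j-1)$ and $W_i=W_i(x)$, define the integer-valued function

$$
\begin{aligned}
\Phi(x)=a_0+\sum_{j=1}^N\Big[&(W_{3j-2}-o_j)(W_{3j-2}-o_j-H)\\
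&+(W_{3j-1}-o_j-H)(W_{3j-1}-o_j-2H)\\
&+(W_{3j}-o_j-2H)^2\\
&+\sigma_j\big(H\zeta_j+\tilde a_j+\tilde b_j(W_{3j-3}-o_j)\big)\Big].
\end{aligned}
$$

We first show that, for a suitable $H$, the function $\Phi$ is non-negative and has a zero exactly if $F$ has one.

*The heavy items.* Each load is the sum of a heavy part, which is $H$ times an integer in $[0,4N]$, and a light part in $[0,V]$. For fixed $x$, expand $\Phi=H^2\Phi_2+H\Phi_1+\Phi_0$ as a polynomial in $H$. Then $\Phi_1\lesssim V$ and $\Phi_0\lesssim V^2$. Moreover,

$$\Phi_2=\sum_j\Big(h_j(h_j-1)+(h'_j-1)(h'_j-2)+(h''_j-2)^2\Big),$$

where $o_j+Hh_j$, $o_j+Hh'_j$ and $o_j+Hh''_j$ are the heavy parts of $W_{3j-2}$, $W_{3j-1}$ and $W_{3j}$.

Every term of $\Phi_2$ is a non-negative integer. Induction on $j$ shows that $\Phi_2=0$ if and only if

$$(\sigma_j,\sigma'_j,\sigma''_j)\in\{(1,0,1),(0,1,0)\}\quad\text{for all }j. \tag{5}$$

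We fix a power of two $H\lesssim V$ such that $H>13NV$ and such that $\Phi\ge1$ whenever $\Phi_2\ge1$.

*The light items.* Assume (5). Let $g_j\in[0,\zeta_j]$ be the light weight packed in city $3j-1$, and let $Y_j=g_1+\dots+g_j$. The three products in the $j$-th bracket of $\Phi$ are

$$H(2\sigma_j-1)Y_{j-1}+Y_{j-1}^2,\qquad H(1-2\sigma_j)Y_j+Y_j^2,\qquad Y_j^2 .$$

Observe that $(1-2\sigma_j)g_j+\sigma_j\zeta_j=|g_j-\sigma_j\zeta_j|$. With $E=\sum_j|g_j-\sigma_j\zeta_j|$, we obtain

$$\Phi(x)=HE+a_0+\sum_j\Big(Y_{j-1}^2+2Y_j^2+\sigma_j(\tilde a_j+\tilde b_jY_{j-1})\Big).$$

Both $Y_j$ and $z_j$ lie in $[0,V]$, and $|Y_j-z_j|\le E$. Comparing with (4) gives

$$|\Phi(x)-HE-F(\sigma)|\le(6NV+7NV)E .$$

Hence $\Phi(x)\ge F(\sigma)+E$, and $\Phi(x)=F(\sigma)$ if $E=0$. Every $\sigma$ extends to a packing that satisfies (5) and has $E=0$. So $\Phi\ge0$, and $\Phi$ has a zero exactly if $F$ has one.

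*Distances and profits.* Since $W_{3j-2}=W_{3j-3}+H\sigma_j$, we have

$$\sigma_jW_{3j-3}=\frac{W_{3j-2}^2-W_{3j-3}^2}{2H}-\frac H2\sigma_j .$$

Substituting this into $\Phi$ yields

$$\Phi(x)=C+\sum_ec_ex_e+\sum_{i=1}^nd_iW_i(x)^2$$

with integers $C,c_e\lesssim V^2$. Setting $\tilde b_{N+1}=0$, the quadratic coefficients are

$$d_{3j-2}=1+\frac{\tilde b_j}{2H},\qquad d_{3j-1}=1,\qquad d_{3j}=1-\frac{\tilde b_{j+1}}{2H}.$$

They lie in $[\frac12,\frac32]$, and we take them as the distances. The empty packing violates (5), so $C=\Phi(\emptyset)\ge1$.

Let $W$ be the total weight, so that every packing is feasible. Let $\Lambda$ be the least multiple of $2H$ that exceeds both $W+2W^3\sum_id_i$ and $2\max_e|c_e|$. Write $D_e$ for the distance from the city of item $e$ to city $n+1$. We set

$$v_{\max}=1,\qquad v_{\min}=1-W/\Lambda,\qquad R=\Lambda^2,\qquad p_e=\Lambda w_eD_e-c_e .$$

The profits are positive integers, and all numbers have $O(\log(NV))$ bits. The cost per unit distance at load $w$ is

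$$\frac{R}{v_{\max}-\nu w}=\frac{\Lambda^3}{\Lambda-w}=\Lambda^2+\Lambda w+w^2+\frac{w^3}{\Lambda-w}.$$

As $\sum_id_iW_i(x)=\sum_ew_eD_ex_e$, it follows that

$$B'(x)=C-\Phi(x)-\sum_id_i\frac{W_i(x)^3}{\Lambda-W_i(x)} .$$

The last sum lies in $[0,\frac12]$, which proves property 3. ∎

In this instance $v_{\min}$ is close to $v_{\max}$, which serves only to keep $W$ small. Any fixed rational speeds $0<v_{\min}<v_{\max}$ can be used instead. Take $R=v_{\max}\Lambda^2$ and the capacity $\Lambda(v_{\max}-v_{\min})/v_{\max}$, after multiplying $\Lambda$ by a constant so that this is an integer not below the total weight. The formula for $B'$ is unchanged.

### 4.3 The reduction

The three constructions combine to give the main result.

**Theorem 1.** *Let $k\ge4$, and let $\varphi$ be a CNF formula given with a path decomposition whose bags have size at most $s$, where $s\ge2$. For some $Z=|\varphi|^{O(1)}2^{O(\sqrt s\log s)}$, with absolute constants, one can construct in time $Z\,2^{s/(k-3)}$ a PWT instance and a positive integer $C$ such that:*

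1. *There are at most $k$ distinct weights, all of them powers of two, and $W$ equals the total weight.*
2. *$m\le Z\,2^{s/(k-3)}$, $\;W\le Z\,2^s$, $\;C\le Z\,4^s$ and $L=O(s+\log|\varphi|)$.*
3. *$OPT\ge C-\frac12$ if $\varphi$ is satisfiable, and $OPT\le C-1$ otherwise.*

*Proof.* Apply Lemmas 2 and 3. Let $\rho$ be the least power of two greater than $(2U)^{1/(k-3)}$.

Split each step $\kappa G+\delta$ into $\kappa$ parts equal to $G$ and parts from $\{1,\rho,\dots,\rho^{k-4}\}$, according to the digits of $\delta$ in base $\rho$. This is possible because $\delta\le2U<\rho^{k-3}$. Each step has at most $\kappa+\rho\log_2(4U)$ parts.

Now apply Lemma 4. The weights belong to $\{1,\rho,\dots,\rho^{k-4},G,H,2H\}$. We have $m\lesssim U^{1/(k-3)}\log U$, $W\lesssim U$ and $C\lesssim U^2$. Inserting the bounds on $N$ and $U$ from Lemma 2 completes the proof. ∎

## 5 Lower Bounds

All results of this section hold for instances whose weights are powers of two and whose items all fit into the vehicle. By the remark after Lemma 4, all except Corollary 1(a) also hold for any fixed pair of speeds.

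### 5.1 Exact algorithms

We begin with the two settings in which the knapsack problem is tractable. These results do not use Hypothesis 1.

**Theorem 2.** *PWT is NP-hard when all weights are powers of two.*

*Proof.* Take a subset sum instance with positive integers $\zeta_1,\dots,\zeta_N$ and target $T$. By (2), the function $F=(z_N-T)^2$ is a non-negative half-product, and its scale has polynomial bit length. Split each step according to its binary representation and apply Lemma 4. ∎

For the next result we use a theorem of Bodlaender et al. [3]: list colouring, parameterised by the pathwidth of the graph, is complete for the class XNLP and hence W[$t$]-hard for every $t$.

**Theorem 3.** *Parameterised by the number of distinct weights, PWT is XNLP-hard under fpt-reductions, and W[$t$]-hard for every $t$.*

*Proof.* Consider a list colouring instance of size $J\ge4$ and pathwidth $\tau$. An optimal path decomposition of its graph can be computed in fixed-parameter time.

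Encode the colour of each vertex by $\lceil\log_2J\rceil$ Boolean variables. For each vertex and each code outside its list, add a clause that forbids this code. For each edge and each colour, add a clause that forbids both ends to take this colour. The formula has polynomial size and a path decomposition with $s=(\tau+1)\lceil\log_2J\rceil$.

Apply Theorem 1 with $k=\tau+4$. Then $2^{s/(k-3)}\le2J$. Furthermore,

$$\sqrt s\log s=O(s^{2/3})\qquad\text{and}\qquad s^{2/3}\le(\tau+1)^2+\lceil\log_2J\rceil .$$

The construction therefore takes time $2^{O(\tau^2)}J^{O(1)}$. ∎

Under Hypothesis 1, the reduction also bounds the exponents in the running time.

**Corollary 1.** *Assume Hypothesis 1 and let $0<\theta<1$.*

*(a) With the speeds part of the input, PWT cannot be solved in time $W^{1-\theta}(mL)^{O(1)}$.*

*(b) For no fixed $k\ge5$ can PWT with at most $k$ distinct weights be solved in time $m^{k-3-\theta}L^{O(1)}$.*

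*Proof.* The gain of a given packing can be evaluated to within $1/10$ in time $m(L+\log m)^{O(1)}$. So for the instances of Theorem 1, an optimal packing decides satisfiability just as the optimal value does.

For (a), take $k=s+3$, so that $m\le2Z$. The assumed algorithm decides $\varphi$ in time $Z^{O(1)}2^{(1-\theta)s}$.

For (b), the construction takes time at most $Z\,2^{s/2}$, and the assumed algorithm takes time $Z^{O(1)}2^{(1-\theta/(k-3))s}$.

Since $Z^{O(1)}=|\varphi|^{O(1)}2^{o(s)}$, both conclusions contradict Hypothesis 1. ∎

### 5.2 Approximation algorithms

The gap in Theorem 1 also limits how far the FPTAS can be accelerated.

**Corollary 2.** *Assume Hypothesis 1 and let $0<\theta<\frac12$. No algorithm finds, for every instance and every $0<\epsilon\le1$, a packing with gain at least $(1-\epsilon)OPT$ in time $(1/\epsilon)^{1/2-\theta}(mL)^{O(1)}$.*

*Proof.* Apply Theorem 1 with $k=s+3$, and put $\epsilon=1/(4C)$. If $\varphi$ is satisfiable, the algorithm returns a packing with gain at least $(1-\epsilon)(C-\frac12)\ge C-\frac34$. Otherwise every packing has gain at most $C-1$. Since $1/\epsilon\le4Z\,4^s$, this decides $\varphi$ in time $Z^{O(1)}2^{(1-2\theta)s}$, contradicting Hypothesis 1. ∎

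## 6 Conclusion

A fixed route with a load-dependent speed can simulate dynamic programming over a path decomposition, even when the capacity constraint is inactive. As a result, PWT is hard for few distinct weights, and it is also hard for weights that are powers of two, although the knapsack problem is tractable in both cases. Under the primal pathwidth SETH, and with the speeds part of the input, the exponent of $W$ in the dynamic program of Neumann et al. is optimal.

Two gaps remain under the same hypothesis. For $k$ distinct weights, our lower bound has exponent $k-3$, while the dynamic program uses $O(m^{k+1})$ arithmetic operations. For approximation, our lower bound has exponent $1/2$ in $1/\epsilon$, while the FPTAS of [14] has exponent $1$.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*, 2019.

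[2] T. Badics and E. Boros. Minimization of half-products. *Mathematics of Operations Research* 23, 1998.

[3] H. L. Bodlaender, C. Groenland, J. Nederlof and C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. *FOCS*, 2021.

[4] M. R. Bonyadi, Z. Michalewicz and L. Barone. The travelling thief problem: The first step in the transition from theoretical problems to realistic problems. *IEEE CEC*, 2013.

[5] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

[6] M. Etscheid, S. Kratsch, M. Mnich and H. Röglin. Polynomial kernels for weighted problems. *Journal of Computer and System Sciences* 84, 2017.

[7] J. Eube, K. Luo, H. Röglin and S. Sturm. Approximation algorithms for the traveling thief problem. arXiv:2607.05164, 2026.

[8] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.

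[9] M. Hartmann and T. Olmstead. Solving sequential knapsack problems. *Operations Research Letters* 13, 1993.

[10] K. Heeger and D. Hermelin. Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740, 2024.

[11] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[12] M. Lampis. The primal pathwidth SETH. *SODA*, 2025.

[13] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 2001.

[14] F. Neumann, S. Polyakovskiy, M. Skutella, L. Stougie and J. Wu. A fully polynomial time approximation scheme for packing while traveling. arXiv:1702.05217, 2017.

[15] S. Polyakovskiy and F. Neumann. The packing while traveling problem. *European Journal of Operational Research* 258, 2017.
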